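\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{Two Test Points Suffice: A Short Proof of the Pure-or-Unstable Dichotomy for Strong Stackelberg Commitments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bulinski, White and Nguyen proved that in a finite two-player Stackelberg game, for every follower utility and Lebesgue-almost every leader utility, the optimal commitment is unique and is either pure or unstable. Unstable means that some best response of the follower gives the leader less than the strong Stackelberg payoff. We give a short, self-contained proof that uses no polytope theory. From each of finitely many sets on which the follower is indifferent we pick two arbitrary test points, and we discard the leader utilities that produce a tie among these points. One perturbation then yields both uniqueness and the dichotomy. We also recover the version in which both utilities are generic. Finally, for $N\times M$ leader payoffs drawn independently and uniformly from $[-W,W]$, we show that the optimal commitment is impure with gap at most $\delta$ with probability at most $NM\delta/(2W)$.
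\end{abstract}

\section{Introduction}

In a Stackelberg game a leader announces a mixed strategy, and a follower then plays a best response to it. The \emph{Strong Stackelberg Equilibrium} (SSE) assumes that a follower with several best responses picks one that the leader likes most. In finite two-player games it can be computed by linear programming \cite{CS}, and von Stengel and Zamir \cite{SZ} showed that generically the leader's value does not depend on the tie-breaking rule.

The optimal commitment itself is more delicate. Bulinski, White and Nguyen \cite{BWN} call it \emph{unstable} if the follower can lower the leader's payoff by switching to another best response. Their main theorem says that, for any fixed follower utility and almost every leader utility, the optimal commitment is unique and is either pure or unstable.

Their proof, the only earlier one we know of, has four stages. It writes each best-response region as the convex hull of finitely many extreme points. It obtains uniqueness by a genericity argument on these points (\cite[Lemma 5.1]{BWN}). It finds a second best response to an impure optimum by approaching the optimum along two sequences and passing to a subsequence (\cite[Proposition 5.2]{BWN}). A second genericity argument then shows that the leader is not indifferent between the two responses.

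\medskip\noindent
\textbf{Main results.}
We prove this theorem (Theorem~\ref{thm:main}) with one genericity condition and one perturbation. Given an optimal commitment, consider all strategies that stay within its support and keep its best responses tied for the follower. Optimality forces the leader's payoff against the favourable response to be constant on this set. Only finitely many sets can arise in this way, so constancy can be ruled out in advance by testing \emph{any} two points of each. Generically, therefore, the set is a single point, and uniqueness and the dichotomy can both be read off from this. Extreme points, the structure theory of polytopes and the subsequence argument are not needed. We use only that hyperplanes are null sets and that strict inequalities survive small perturbations.

We also deduce the two companion theorems of \cite{BWN}. When both utilities are generic, a pure optimum is stable (Theorem~\ref{thm:both}). When the leader's payoffs are independent and uniform on an interval, an impure optimum with a small gap is unlikely (Theorem~\ref{thm:gap}). In the latter we replace a constant involving the number of extreme points by half the number of entries in the payoff matrix.

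\medskip\noindent
\textbf{Earlier work.}
The statements are due to \cite{BWN}, apart from the constant just mentioned. So is the idea of excluding payoff coincidences on a finite set that depends only on the follower. Our simplification lies in the choice of that set, which requires no prior knowledge of where optima lie.

Perturbing an optimum in two opposite directions is the classical argument behind basic solutions of linear programs \cite{Sch}. Indexing by supports and sets of best responses is familiar from the computation of Nash equilibria \cite{vS}. Perturbations of commitments appear in \cite{SZ} and \cite[Proposition 3.4]{LM}. In Bayesian persuasion, Kamenica and Lin \cite{KL} prove the related fact that generically sender and receiver are not both indifferent between two actions at an optimum. Uniqueness could also be derived from the theorem that almost every linear functional has a unique maximizer on a given compact set \cite[Theorem 3]{UB}, which we do not use. Our gap bound adapts the isolation lemma \cite{MVV} in the ``winner gap'' form of Beier and V\"ocking \cite{BV}, with a translation of weights in the spirit of \cite{TS}.

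\section{Background and statement of results}

\subsection{Basic setup}

Let $S_L=\{1,\dots,N\}$ and $S_F=\{1,\dots,M\}$ be the pure strategies of the leader and the follower. Their utilities $u_L,u_F\in\bR^{N\times M}$ are extended bilinearly, so that $u(x,j)=\sum_i x_i\,u(i,j)$. We write $\Delta(I)$ for the probability vectors supported within $I$. For $x\in\Delta(S_L)$, let
\[
J(x)=\{j\in S_F : u_F(x,j)\ge u_F(x,k)\text{ for all }k\in S_F\}
\]
be the set of pure best responses. The mixed best responses form the set $\Delta(J(x))$, so the leader's best and worst payoffs against a best response to $x$ are both attained in $J(x)$. The definitions of \cite{BWN} can therefore be stated in terms of pure responses.

\begin{mydef}
The leader's \textbf{SSE payoff} is
\[
\cH=\max\{u_L(x,j): x\in\Delta(S_L),\ j\in J(x)\}.
\]
The maximum exists because it is taken over a nonempty compact set. A pair $(x,j)$ attaining it is an \textbf{optimal pair}, and $x$ is then an \textbf{optimal leader strategy}.
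\end{mydef}

\begin{mydef}
The \textbf{gap} of an optimal leader strategy $x$ is $\cH-\min_{k\in J(x)}u_L(x,k)$. The strategy is \textbf{unstable} if its gap is positive, and \textbf{stable} otherwise.
\end{mydef}

\subsection{Stability in generic games}

The main theorem places no restriction on the follower's utility, which may be degenerate.

\begin{thm}[{\cite[Theorem 2.5]{BWN}}]\label{thm:main}
Let $u_F$ be arbitrary. For every $u_L$ outside a finite union of hyperplanes depending on $u_F$, and hence for Lebesgue-almost every $u_L$, there is exactly one optimal leader strategy, and it is either
\begin{enumerate}
\item pure, or
\item impure and unstable.
\end{enumerate}
\end{thm}

In particular, the conclusion holds with probability one whenever $u_L$ has a density. If $u_F$ is generic too, the first alternative can be sharpened.

\begin{thm}[{\cite[Theorem 2.6]{BWN}}]\label{thm:both}
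For Lebesgue-almost every pair $(u_L,u_F)$ there is exactly one optimal leader strategy, and it is either pure and stable or impure and unstable.
\end{thm}

\subsection{The size of the gap}

The next result is \cite[Theorem 2.8]{BWN} with an explicit polynomial constant.

\begin{thm}\label{thm:gap}
Let $u_F$ be arbitrary, let $W,\delta>0$, and draw $u_L$ uniformly from $[-W,W]^{N\times M}$. The probability that the optimal leader strategy is impure and has gap at most $\delta$ is at most $NM\delta/(2W)$.
\end{thm}

\section{An example illustrating the proof}

\begin{eg}
Take $N=3$, $M=2$ and
\[
u_F=\begin{bmatrix}1&0\\0&1\\0&1\end{bmatrix}.
\]
The follower is indifferent exactly on the segment $x_1=\frac12$. Suppose that $(x,j)$ is an optimal pair and that $x$ is an interior point of this segment. The leader can move either way along the segment without losing the response $j$, so $u_L(\cdot,j)$ must be constant on it. Any two of its points, say $(\frac12,\frac16,\frac13)$ and $(\frac12,\frac13,\frac16)$, show that this confines $u_L$ to the hyperplane $u_L(2,j)=u_L(3,j)$.

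The same reasoning applies to an edge of the simplex, or to the whole simplex, when $x$ is interior to it and has only one best response. Generically, then, an impure optimum is $(\frac12,\frac12,0)$ or $(\frac12,0,\frac12)$. Each of these has two best responses, and the leader values them equally only on one further hyperplane.
\end{eg}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}
\emph{Test points.} For nonempty $I\subseteq S_L$ and $J\subseteq S_F$, let
\[
T(I,J)=\{z\in\Delta(I): u_F(z,k)=u_F(z,l)\text{ for all }k,l\in J\}.
\]
Pick any two distinct points from each $T(I,J)$, or all of its points if it has fewer than two. The chosen points form a finite set $E$ that does not depend on $u_L$. We prove the conclusion for every $u_L$ such that
\begin{equation}\label{eq:G}
\text{the numbers } u_L(z,k),\quad (z,k)\in E\times S_F,\quad\text{are pairwise distinct.}
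\end{equation}
The linear functional $u_L\mapsto u_L(z,k)$ has coefficients $z\neq0$ in column $k$ and zero elsewhere, so distinct pairs give distinct functionals. Hence \eqref{eq:G} fails only on finitely many hyperplanes.

\smallskip
\emph{The perturbation.} Let $(x,j)$ be any optimal pair, and put $I=\supp x$ and $J=J(x)$, so that $x\in T(I,J)$. Take $z\in T(I,J)$ and set $x_t=x+t(z-x)$. For small $t$ of either sign we have $x_t\in\Delta(I)$, since $x$ is positive on $I$. The responses in $J$ are tied at both $x$ and $z$, and hence at $x_t$. They beat all other responses strictly at $x$, and hence at $x_t$ for small $t$. Thus $j\in J(x_t)$, and
\[
\cH\ \ge\ u_L(x_t,j)\ =\ \cH+t\bigl(u_L(z,j)-\cH\bigr)
\]
for small $t$ of either sign. So $u_L(z,j)=\cH$ for all $z\in T(I,J)$. By \eqref{eq:G}, the set $T(I,J)$ cannot contain two points of $E$. The choice of $E$ therefore gives
\begin{equation}\label{eq:point}
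T(I,J)=\{x\}\quad\text{and}\quad x\in E.
\end{equation}

\smallskip
\emph{Conclusion.} Every optimal pair thus lies in $E\times S_F$, so by \eqref{eq:G} there is only one. If $J=\{j\}$, then $\Delta(I)=T(I,J)=\{x\}$, so $x$ is pure. Otherwise pick $k\in J\setminus\{j\}$. The pair $(x,k)$ is not optimal, so $u_L(x,k)<\cH$ and $x$ is unstable.
\end{proof}

\begin{remark}
The usual count for basic solutions turns \eqref{eq:point} into the inequality $|J|\ge|I|$. Indeed, if $|J|<|I|$, then the $|J|$ homogeneous equations $\sum_i d_i=0$ and $u_F(d,k)=u_F(d,j)$, $k\in J\setminus\{j\}$, have a nonzero solution $d$ supported in $I$. Then $x+td\in T(I,J)$ for small $t$, contradicting \eqref{eq:point}. So under \eqref{eq:G}, an optimal strategy with $s$ actions in its support has at least $s-1$ pure best responses that give the leader less than $\cH$.
\end{remark}

\section{Proof of Theorem~\ref{thm:both} and Theorem~\ref{thm:gap}}

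\begin{proof}[Proof of Theorem~\ref{thm:both}]
We argue as in \cite{BWN}. For almost every $u_F$, no row of $u_F$ contains two equal entries. Every pure leader strategy then has a single best response, so it is stable if it is optimal. For each such $u_F$, Theorem~\ref{thm:main} gives the conclusion for almost every $u_L$.

Fubini's theorem finishes the proof, provided that the set of pairs $(u_L,u_F)$ violating the conclusion is measurable. This set is defined by a first-order formula in polynomial inequalities over $\bR$. By the Tarski--Seidenberg theorem \cite[Section 2.2]{BCR}, every such set is semialgebraic, and hence Borel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $R\subseteq S_F$ consist of the responses that belong to $J(x)$ for some $x$. For $j\in R$, put
\[
V_j=\max\{u_L(x,j): x\in\Delta(S_L),\ j\in J(x)\}.
\]
This is a continuous function of the $j$th column of $u_L$ alone, and it increases by exactly $\delta$ when $\delta$ is added to every entry of that column. Let $Q=[-W,W]^N$ and $Q'=Q+(\delta,\dots,\delta)$. For $s\in\bR$, let $D\subseteq\bR^N$ be the set of columns with $V_j\le s+\delta$. Translation shows that $\bP(V_j\le s)=\vol(D\cap Q')/\vol(Q)$, whence
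\begin{equation}\label{eq:window}
\bP(s<V_j\le s+\delta)=\frac{\vol(D\cap Q)-\vol(D\cap Q')}{\vol(Q)}\le\frac{\vol(Q\setminus Q')}{\vol(Q)}\le\frac{N\delta}{2W}.
\end{equation}
The last step holds because every point of $Q\setminus Q'$ has a coordinate below $-W+\delta$.

Condition \eqref{eq:G} holds almost surely. Assume it, let $(x,j)$ be the unique optimal pair, and suppose that $x$ is impure with gap at most $\delta$. By Section~\ref{sec:main} there is some $k\in J(x)\setminus\{j\}$, and $V_k\ge u_L(x,k)\ge\cH-\delta$. Uniqueness of the optimal pair gives $V_l<\cH=V_j$ for all $l\in R\setminus\{j\}$. Hence
\[
s_j<V_j\le s_j+\delta,\qquad\text{where } s_j=\max_{l\in R\setminus\{j\}}V_l.
\]
If $|R|=1$, no such $k$ exists and the event has probability zero. Otherwise, for each fixed $j\in R$, the variable $s_j$ depends only on the columns other than $j$. Conditioning on those columns and applying \eqref{eq:window} bounds the probability of the last display by $N\delta/(2W)$. Summing over $j\in R$ proves the theorem.
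\end{proof}

\section{Conclusion}

For a fixed follower utility and almost every leader utility, the optimal commitment is the only strategy within its own support that keeps its best responses tied. Two arbitrary test points per set are enough to establish this. It confines the optimum to a finite set, which gives uniqueness. It also shows that a leader who randomizes must be keeping the follower indifferent between at least two responses, which gives the dichotomy of Bulinski, White and Nguyen.

\begin{thebibliography}{99}

\bibitem{BV} R.~Beier and B.~V\"ocking, Typical properties of winners and losers in discrete optimization, \emph{SIAM J. Comput.} 35 (2006), 855--881.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BWN} K.~Bulinski, L.~White and H.~Nguyen, Pure or unstable: a generic dichotomy for strong Stackelberg commitments, arXiv:2606.17415 (2026).

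\bibitem{CS} V.~Conitzer and T.~Sandholm, Computing the optimal strategy to commit to, \emph{Proc. 7th ACM Conference on Electronic Commerce} (2006), 82--90.

\bibitem{KL} E.~Kamenica and X.~Lin, Commitment and randomization in communication, arXiv:2410.17503.

\bibitem{LM} S.~Leonardos and C.~Melolidakis, On the commitment value and commitment optimal strategies in bimatrix games, arXiv:1612.08888.

\bibitem{MVV} K.~Mulmuley, U.~V.~Vazirani and V.~V.~Vazirani, Matching is as easy as matrix inversion, \emph{Combinatorica} 7 (1987), 105--113.

\bibitem{Sch} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{vS} B.~von Stengel, Computing equilibria for two-person games, in \emph{Handbook of Game Theory}, Vol.~3, North-Holland, 2002, 1723--1759.

\bibitem{SZ} B.~von Stengel and S.~Zamir, Leadership games with convex strategy sets, \emph{Games Econom. Behav.} 69 (2010), 446--457.

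\bibitem{TS} N.~Ta-Shma, A simple proof of the isolation lemma, \emph{Electronic Colloquium on Computational Complexity}, TR15-080 (2015).

\bibitem{UB} M.~Udell and S.~Boyd, Bounding duality gap for separable problems with linear constraints, arXiv:1410.4158.

\end{thebibliography}

\end{document}
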